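\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\nabla}
\newcommand{\Flow}{F_{\mathrm{low}}}
\newcommand{\Agg}{\operatorname{Agg}}

\begin{document}
\title{A One-Recursion Convergence Proof for Byzantine Resilient Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byzantine Resilient SGD trains a model from gradients reported by several nodes, some of which may lie.
Roberts and Smyth [EURO J.~Comput.~Optim., 2022] proved that, for smooth nonconvex objectives and under an expected smoothness condition, the smallest expected gradient norm along its iterates tends to zero.
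We prove their theorem in a few lines, by showing that one nonnegative quantity grows in expectation by a factor of at most $1+M\alpha_k^2$ in a step with learning rate $\alpha_k$.
The proof needs no weighting sequence, no preliminary bound on the objective values, and no form of the Robbins--Siegmund lemma.
It covers all learning rates that are square summable but not summable.
\end{abstract}

\section{Introduction}
When a server trains a model using gradients computed elsewhere, one faulty or hostile node can move the average gradient anywhere it likes.
Byzantine Resilient SGD (BRSGD), due to Blanchard et al.~\cite{Blanchard}, therefore replaces the average by a robust aggregate.
Roberts and Smyth \cite[Theorem 3.4]{RS22} showed that this method satisfies $\min_{k<K}\E[\|\grad F(w_k)\|]\to0$ when the objective $F$ is smooth and bounded below, the honest gradients obey the expected smoothness condition of Khaled and Richt\'arik \cite{Khaled}, and the learning rates decay suitably.

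The difficulty in this theorem is that the noise may grow with the objective value, which may in turn grow because of the noise.
One cannot simply add up the decreases in $F$, as one does for bounded variance.
This paper gives a short way around the difficulty.

\paragraph{Related Work}
The arguments we know for results of this type first derive a recursion
\begin{equation}\label{eq_usual}
	\delta_{k+1}\le(1+a\alpha_k^2)\,\delta_k-\alpha_k r_k+b\alpha_k^2,
\end{equation}
or its conditional version, where $\delta_k$ is the expected objective gap and $r_k$ is a multiple of the expected squared gradient norm.
A second stage then extracts information about $r_k$.

In \cite{RS22}, which follows \cite{Khaled}, the second stage multiplies \eqref{eq_usual} by recursively defined weights, telescopes, and estimates the weights.
For ordinary SGD, the works \cite{Sebbouh,LiuYuan,LiMilzarek} instead invoke the theorem of Robbins and Siegmund \cite{RobbinsSiegmund}.
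Its deterministic case suffices for statements in expectation, and Hudiani \cite[Propositions 2.4 and 3.1]{Hudiani} takes this route using Gronwall's inequality.
In these treatments the work of the second stage is done inside the auxiliary result.

The simplest self-contained argument we know, and the closest to ours, is that of Lei, Hu, Li and Tang \cite[Theorem 2(a)]{Lei}, again for ordinary SGD.
It passes through \eqref{eq_usual} twice.
The first pass discards $r_k$, adds the tail $b\sum_{j\ge k}\alpha_j^2$ to $\delta_k$, and iterates to get $\sup_k\delta_k<\infty$.
The second substitutes this bound into \eqref{eq_usual} and telescopes.
These SGD arguments adapt readily to BRSGD, whose search direction is a pseudogradient in the sense of Polyak and Tsypkin \cite{Polyak}.
We therefore count them as known proofs when making comparisons.

\paragraph{Contributions}
Our proof bypasses \eqref{eq_usual}.
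We put the sum to be bounded inside the quantity being tracked,
\[
	V_k=1+F(w_k)-\Flow+c\sum_{j<k}\alpha_j\|\grad F(w_j)\|^2,
\]
and read off $\E[V_{k+1}]\le(1+M\alpha_k^2)\,\E[V_k]$ directly from the assumptions, for constants $c$ and $M$.
So $\E[V_k]$ is bounded, and this already bounds the gradients.
Relative to \cite{Lei}, the tail correction and the whole second pass disappear.
Relative to \cite{RS22}, the weights and their estimates disappear, along with the requirements that the learning rates be monotone and start below a threshold.

The ingredients are not new.
Adding accumulated decrease to a potential is a classical device: it occurs, after rescaling, in the proof of the Robbins--Siegmund theorem, and in Lyapunov analyses of convex SGD such as \cite{Cortild}.
Iterating a multiplicative bound is the basic discrete Gronwall argument, as in the first pass of \cite{Lei}.
Karandikar and Vidyasagar \cite{Karandikar} observed that expected smoothness implies a noise bound proportional to $1+F-\Flow$.
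Our conditions on the learning rates are the usual ones for SGD \cite{Lei,LiMilzarek}.
What we contribute is the combination that makes a single recursion do all the work.

\paragraph{Structure}
Section~\ref{sec_model} sets out the method and the theorem of \cite{RS22}, and Section~\ref{sec_convergence} contains the proof.
The further results of \cite{RS22} on iterate selection and rates are recovered in Sections~\ref{sec_selection} and~\ref{sec_rate}; the main proof does not depend on them.

\paragraph{Notation}
Norms and inner products are Euclidean.
For learning rates $\alpha_k$ we write $S_K:=\sum_{k=0}^{K-1}\alpha_k$ and $Q_K:=\sum_{k=0}^{K-1}\alpha_k^2$.
Inequalities between random variables hold almost surely.

\section{Problem \& Byzantine Resilient SGD}\label{sec_model}
We keep the setting and symbols of \cite{RS22}.

\subsection{Byzantine Adversarial Model Problem}
The goal is to minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\R^d$, where $F_i$ is the empirical risk at node $i$.
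When queried at $w_k$, an honest node returns a copy of a stochastic gradient $G(w_k)$.
A Byzantine node may return any vector, chosen with knowledge of the history and of the honest replies.
The set of Byzantine nodes may vary with $k$.
We denote the reply of node $i$ by $(\tilde g_i)_k$.

\subsection{BRSGD Algorithm}
Fix a starting point $w_0\in\R^d$, deterministic learning rates $\alpha_k>0$ and an aggregation function $\Agg$.
BRSGD \cite{Blanchard} is the iteration
\begin{equation}\label{eq_brsgd}
	A_k=\Agg\big((\tilde g_1)_k,\ldots,(\tilde g_m)_k\big),\qquad w_{k+1}=w_k-\alpha_kA_k.
\end{equation}
Let $(\mathcal F_k)$ be the filtration describing the history before each iteration, so that $w_0,\ldots,w_k$ are $\mathcal F_k$-measurable, and put $\E_k[\cdot]:=\E[\cdot\mid\mathcal F_k]$.

\paragraph{Choice of aggregation function}
The adversary and the aggregator enter the analysis only through the next condition.

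\begin{assumption}[Byzantine Resilience]\label{ass_agg}
There are constants $\alpha\in[0,\pi/2)$ and $E\ge0$ such that, with $c:=1-\sin(\alpha)>0$, for every $k$,
\begin{align}
	\langle\grad F(w_k),\E_k[A_k]\rangle&\ge c\,\|\grad F(w_k)\|^2,\label{eq_angle}\\
	\E_k[\|A_k\|^2]&\le E\,\E_k[\|G(w_k)\|^2].\label{eq_moment}
\end{align}
\end{assumption}

\begin{remark}
The resilience condition in \cite{Blanchard,RS22} implies this one.
It consists of \eqref{eq_angle}, bounds on third and fourth moments, and a bound on $\E_k[\|A_k\|^2]$ by a linear combination of $\E_k[\|G(w_k)\|^2]$ and $\E_k[\|G(w_k)\|]^2$.
As pointed out in \cite{RS22}, Jensen's inequality turns the last of these into \eqref{eq_moment}.
\end{remark}

\subsection{Existing Convergence Theory}
The theorem has two further assumptions, one on the objective and one on the honest nodes.

\begin{assumption}\label{ass_smooth}
The function $F$ is differentiable, $\grad F$ is Lipschitz continuous with constant $L>0$, and $F\ge\Flow$ on $\R^d$ for some $\Flow\in\R$.
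\end{assumption}

From now on $\Delta_k:=F(w_k)-\Flow\ge0$.

\begin{assumption}[Expected Smoothness \cite{Khaled}]\label{ass_grad}
There are constants $A,B,C\ge0$ such that, for every $k$, we have $\E_k[G(w_k)]=\grad F(w_k)$ and
\begin{equation}\label{eq_abc}
	\E_k[\|G(w_k)\|^2]\le2A\Delta_k+B\|\grad F(w_k)\|^2+C.
\end{equation}
\end{assumption}

\begin{theorem}[Theorem 3.4, \cite{RS22}]\label{thm_old}
Let Assumptions~\ref{ass_agg}, \ref{ass_smooth} and \ref{ass_grad} hold.
Let the learning rates be non-increasing, with $LBE\alpha_0\le c$, $\sum_k\alpha_k^2<\infty$ and $1/(k\alpha_{k-1})\to0$.
Then the iterates \eqref{eq_brsgd} satisfy
\begin{equation}\label{eq_goal}
	\lim_{K\to\infty}\ \min_{0\le k\le K-1}\E[\|\grad F(w_k)\|]=0.
\end{equation}
\end{theorem}

\section{New Convergence Analysis}\label{sec_convergence}
We use two textbook consequences of Assumption~\ref{ass_smooth}: for all $x,y\in\R^d$,
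\begin{align}
	F(y)&\le F(x)+\langle\grad F(x),y-x\rangle+\tfrac L2\|y-x\|^2,\label{eq_descent}\\
	\|\grad F(x)\|^2&\le2L\,(F(x)-\Flow).\label{eq_self}
\end{align}
The first comes from integrating $\grad F$ along the segment from $x$ to $y$.
The second is the first at $y=x-\grad F(x)/L$, combined with $F(y)\ge\Flow$.

The following result contains Theorem~\ref{thm_old}, since $1/(k\alpha_{k-1})\to0$ forces $\alpha_{k-1}\ge1/k$ for large $k$, and hence $\sum_k\alpha_k=\infty$.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{ass_agg}, \ref{ass_smooth} and \ref{ass_grad} hold, and set $M:=LE(A+LB+C/2)$.
For any positive learning rates and any $K\ge1$,
\begin{equation}\label{eq_main}
	c\sum_{k=0}^{K-1}\alpha_k\,\E[\|\grad F(w_k)\|^2]\le(1+\Delta_0)\,e^{MQ_K}.
\end{equation}
In particular, \eqref{eq_goal} holds whenever $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_k=\infty$.
\end{theorem}

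\begin{proof}
Define the $\mathcal F_k$-measurable random variable
\[
	V_k:=1+\Delta_k+c\sum_{j=0}^{k-1}\alpha_j\|\grad F(w_j)\|^2.
\]
By \eqref{eq_self}, each of $\Delta_k$, $\|\grad F(w_k)\|^2/(2L)$ and $1$ is at most $V_k$.
So \eqref{eq_moment} and \eqref{eq_abc} give $\frac L2\E_k[\|A_k\|^2]\le MV_k$.
Applying \eqref{eq_descent} to the step \eqref{eq_brsgd}, we obtain
\begin{align*}
	\E_k[V_{k+1}]
	&\le V_k+\alpha_k\underbrace{\big(c\|\grad F(w_k)\|^2-\langle\grad F(w_k),\E_k[A_k]\rangle\big)}_{\le\,0\text{ by \eqref{eq_angle}}}+\tfrac L2\alpha_k^2\,\E_k[\|A_k\|^2]\\
	&\le(1+M\alpha_k^2)\,V_k.
\end{align*}
Taking expectations and using $1+t\le e^t$ yields $\E[V_K]\le e^{MQ_K}V_0$, which implies \eqref{eq_main}.
By Jensen's inequality, the left side of \eqref{eq_main} is at least $cS_K\min_{k<K}\E[\|\grad F(w_k)\|]^2$.
If $Q_K$ stays bounded and $S_K\to\infty$, the minimum must therefore tend to zero.
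\end{proof}

\begin{remark}
No integrability assumption is hidden here.
The variable $V_0$ is constant.
If $V_k$ is integrable, then the bounds by $V_k$ in the proof make $\grad F(w_k)$ and $A_k$ square integrable, and \eqref{eq_descent} makes $V_{k+1}$ integrable.
\end{remark}

\subsection{Iterate Selection}\label{sec_selection}
Since \eqref{eq_main} controls a weighted average, it also applies to a randomly chosen iterate.

\begin{corollary}\label{cor_random}
Let Assumptions~\ref{ass_agg}, \ref{ass_smooth} and \ref{ass_grad} hold, with $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_k=\infty$.
Fix $\theta\in(0,1]$ and numbers $\theta_k\in[\theta,1]$.
Draw $R_K\in\{0,\ldots,K-1\}$ independently of the iterates, with $\mathbb P(R_K=k)$ proportional to $\theta_k\alpha_k$.
Then $\E[\|\grad F(w_{R_K})\|]\to0$ as $K\to\infty$.
\end{corollary}

\begin{proof}
We have $\mathbb P(R_K=k)\le\alpha_k/(\theta S_K)$, so Jensen's inequality and \eqref{eq_main} give
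\[
	\E[\|\grad F(w_{R_K})\|]^2\le\frac1{\theta S_K}\sum_{k=0}^{K-1}\alpha_k\,\E[\|\grad F(w_k)\|^2]\le\frac{(1+\Delta_0)\,e^{MQ_K}}{c\,\theta S_K}\to0.\qedhere
\]
\end{proof}

The distribution in \cite[Corollary 3.6]{RS22} is the case $\theta_k=\prod_{j=0}^k(1+LAE\alpha_j^2)^{-1}$, for which we may take $\theta=\exp(-LAE\sum_j\alpha_j^2)$.
The simpler choice $\theta_k=1$ can be used without knowing any of the problem constants.

\section{Convergence Rate}\label{sec_rate}
For polynomially decaying learning rates, \eqref{eq_main} gives the rate found in \cite{RS22}, with any initial learning rate.

\begin{corollary}\label{cor_rate}
Let Assumptions~\ref{ass_agg}, \ref{ass_smooth} and \ref{ass_grad} hold, and let $\alpha_k=\alpha_0(k+1)^{-p}$ with $\alpha_0>0$ and $p\in(1/2,1)$.
Then for every $K\ge1$,
\[
	\min_{0\le k\le K-1}\E[\|\grad F(w_k)\|]\le\left(\frac{1+\Delta_0}{c\,\alpha_0}\right)^{1/2}\exp\left(\frac{pM\alpha_0^2}{2p-1}\right)\frac1{K^{(1-p)/2}}.
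\]
\end{corollary}

\begin{proof}
By \eqref{eq_main} and Jensen's inequality, the square of the left side is at most $(1+\Delta_0)e^{MQ_K}/(cS_K)$.
Now use $S_K\ge K\alpha_{K-1}=\alpha_0K^{1-p}$ and $Q_K\le\alpha_0^2\big(1+\int_1^\infty t^{-2p}\,dt\big)=2p\alpha_0^2/(2p-1)$.
\end{proof}

The constants in Theorem~\ref{thm_main} were chosen for brevity.
Under the restrictions of Theorem~\ref{thm_old}, the same method gives exactly the explicit bound of \cite[Corollary 4.1]{RS22}.
For this we replace the additive constant in $V_k$ by a tail sum, as in \cite{Lei}.

\begin{corollary}\label{cor_constants}
Under the hypotheses of Theorem~\ref{thm_old}, and with $(A',B',C'):=(AE,BE,CE)$, for every $K\ge1$,
\[
	\min_{0\le k\le K-1}\E[\|\grad F(w_k)\|]\le\left(\frac{e^{LA'Q_K}(2\Delta_0+LC'Q_K)}{c\,K\alpha_{K-1}}\right)^{1/2}.
\]
\end{corollary}

\begin{proof}
Fix $K$, and for $0\le k\le K$ put
\[
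	U_k:=LC'(Q_K-Q_k)+2\Delta_k+c\sum_{j=0}^{k-1}\alpha_j\|\grad F(w_j)\|^2.
\]
For $k<K$, inequalities \eqref{eq_descent}, \eqref{eq_angle}, \eqref{eq_moment} and \eqref{eq_abc} give
\[
	\E_k[U_{k+1}]\le U_k-\alpha_k(c-LB'\alpha_k)\|\grad F(w_k)\|^2+2LA'\alpha_k^2\Delta_k\le(1+LA'\alpha_k^2)\,U_k,
\]
where the last step uses $LB'\alpha_k\le c$ and $2\Delta_k\le U_k$.
Hence
\[
	cS_K\min_{k<K}\E[\|\grad F(w_k)\|]^2\le\E[U_K]\le e^{LA'Q_K}U_0.
\]
Finally, $U_0=2\Delta_0+LC'Q_K$ and $S_K\ge K\alpha_{K-1}$.
\end{proof}

\section{Conclusion}
The convergence theorem of Roberts and Smyth follows from one multiplicative recursion, once the accumulated squared gradients are tracked together with the objective gap.
Byzantine resilience makes the first-order change in this quantity nonpositive in conditional expectation, and the second-order change is at most $M\alpha_k^2$ times the quantity itself.
The argument uses nothing about the aggregator beyond \eqref{eq_angle} and \eqref{eq_moment}, so it covers every aggregation function to which the original theorem applies.

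\end{document}
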